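# Prediction versus estimation in functional linear models with circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the oracle inequality of Brunel and Roche for the prediction error can hold together with an oracle inequality for the slope itself. The noise is Gaussian with known variance. The regressor is periodic and second-order stationary, with sub-Gaussian normalized scores and nonincreasing eigenvalues $\lambda_j$. One estimator can satisfy both inequalities if and only if the eigenvalues decrease at most exponentially. Otherwise, the prediction inequality forces a mean integrated squared error of at least $n^{1-o(1)}$ along a subsequence, at every slope. When $\lambda_j=e^{-(b+o(1))j}$, we compute the infimum of the leading constants for prediction that are compatible with the estimation inequality. It equals one up to $b\approx0.313$, is larger afterwards, and is asymptotic to $2b$. For polynomial and exponential-type spectra we also determine, apart from one boundary case, when the penalized contrast estimator is rate optimal for the slope and its derivatives over Sobolev balls.

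**Keywords.** Functional linear model, oracle inequality, simultaneous adaptation, severely ill-posed problem, lower bound.

**MSC2020:** 62G05 - 62C20 - 62R10

## 1 Introduction

Consider $n$ independent observations $(X_i,Y_i)$ from the model
$$Y=\int_0^1\beta(t)X(t)\,dt+\varepsilon, \tag{1}$$
where the centred curve $X$ is periodic and second-order stationary. An estimator of $\beta$ is commonly used both to predict new responses and to describe the slope. These two uses correspond to different risks.

Comte and Johannes (2010, 2012) obtained adaptive estimators for weighted $\mathbf L^2$-risks, with a penalty depending on the weights. Brunel and Roche (2015) showed that the simple penalty $\kappa\sigma^2D/n$, where $D$ is the dimension, gives an oracle inequality for the prediction error. Brunel, Mas and Roche (2016) extended this approach to principal components. The figures of Brunel and Roche suggest that their estimator also recovers the slope, but their theorems do not cover that risk. We study how far their results can be extended in this direction, with their estimator or with any other.

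Positive results are known for polynomially decreasing eigenvalues. Yuan and Cai (2010) obtained optimal rates for both risks with a suitably tuned regularization method. In Gaussian inverse problems, Li and Werner (2020) proved that minimizing an unbiased estimate of the prediction risk gives optimal estimation rates in the mildly ill-posed case. This is the closest earlier work. Their bounds do not decide the exponentially ill-posed case, where they regard optimality as doubtful.

We assume Gaussian noise with known variance, the moment condition of Brunel and Roche on the scores, and nonincreasing eigenvalues. Our results are as follows.

- The oracle inequalities for prediction and estimation are compatible exactly when $\lambda_j\ge e^{-bj}$ for some $b$ (Theorem 1).
- If $j^{-1}\ln(1/\lambda_j)\to b<\infty$, the infimum of the compatible prediction constants is an explicit function $K^*(b)$ (Theorem 2).
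- If $\lambda_j$ decreases like $\exp(-bj^{2a})$ with $a>1/2$, the optimal prediction rate over one Sobolev ball excludes a polynomial estimation rate at every interior point of that ball (Theorem 3).
- For the penalized estimator and $\lambda_j\asymp e^{-bj}$, the maximal estimation risk over a Sobolev ball changes from optimal to polynomially divergent at $b=(\kappa-1-\ln\kappa)/2$ (Theorem 4).

The last result answers, away from the boundary, the analogue of the question of Li and Werner for projection estimators in model (1).

Our two-point bounds follow the constrained risk principle of Brown and Low (1996). Other conflicts between optimality properties were found by Yang (2005) and by Cai, Low and Zhao (2007). The constant $K^*(b)$ requires a Gaussian prior with two variance levels and a matching estimator. That estimator combines blockwise Stein shrinkage, as in Cavalier and Tsybakov (2002), with a cut-off chosen by tests, in the spirit of Lepski (1990).

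Section 2 gives the framework, Section 3 the estimators and Section 4 the main results. Three technical lemmas are proved in Appendix A.

## 2 Theoretical framework

### 2.1 Covariance operator and assumptions

The covariance operator $\Gamma$ of $X$ is diagonal in the Fourier basis $\varphi_1=1$, $\varphi_{2m}=\sqrt2\cos(2\pi m\,\cdot)$, $\varphi_{2m+1}=\sqrt2\sin(2\pi m\,\cdot)$. Its eigenvalues are summable, and stationarity gives $\lambda_{2m}=\lambda_{2m+1}$. Put $\xi_j=\langle X,\varphi_j\rangle/\sqrt{\lambda_j}$. The following assumption is in force throughout.

$(\mathcal H)$: *The noise is $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known, and is independent of $X$. The sequence $(\lambda_j)$ is positive and nonincreasing. There is $c_1$ such that $\mathbf E|\xi_j|^{2q}\le q!\,c_1^q$ for all $j$ and all integers $q\ge2$.*

Let $F_j=\operatorname{span}(\varphi_1,\dots,\varphi_j)$ and $D_m=2m+1$. We use the full collection of models allowed by Brunel and Roche. Thus $c_0>0$ is fixed, and $N_n$ is the largest integer such that $d:=D_{N_n}$ satisfies
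$$\lambda_d\ge 2/n^2,\qquad d\le c_0\sqrt{n/\ln^3n}. \tag{2}$$
All bounds are asserted for $n$ large enough. The letters $c,C$ denote positive constants independent of $n$ and $\beta$.

### 2.2 Risks—Two oracle inequalities

Write $\|\cdot\|$ for the $\mathbf L^2$ norm and, for $\nu\ge0$, set
$$\|f\|_\Gamma^2=\sum_j\lambda_j\langle f,\varphi_j\rangle^2,\qquad \|f\|_{(\nu)}^2=\sum_jj^{2\nu}\langle f,\varphi_j\rangle^2 .$$
The Sobolev balls are $W(k,L)=\{f:\|f\|_{(k)}\le L\}$, with $k\ge1$ and $L>0$. Let $r_j=\sum_{l>j}\langle\beta,\varphi_l\rangle\varphi_l$.

An estimator satisfies $(\mathrm P_K)$ if, for all $\beta\in\mathbf L^2([0,1])$,
$$\mathbf E\|\hat\beta-\beta\|_\Gamma^2\le K\min_{1\le m\le N_n}\Big(\|r_{D_m}\|_\Gamma^2+\frac{\sigma^2D_m}{n}\Big)+\frac Cn\Big(1+\mathbf E[\langle\beta,X\rangle^4]^{1/2}\Big).$$
Theorem 1 of Brunel and Roche (2015) gives $(\mathrm P_K)$ for some $K$.

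An estimator satisfies $(\mathrm E_\nu)$ if, whenever $\|\beta\|_{(\nu)}<\infty$,
$$\mathbf E\|\hat\beta-\beta\|_{(\nu)}^2\le C\min_{1\le m\le N_n}\Big(\|r_{D_m}\|_{(\nu)}^2+\frac{\sigma^2D_m^{2\nu+1}}{n\lambda_{D_m}}\Big)+\frac Cn\big(1+\|\beta\|_{(\nu)}^2\big).$$
This is a bound of the type proved by Comte and Johannes. It gives the rate $1/n$ at every trigonometric polynomial. For geometric eigenvalues, its variance term contains the logarithmic price of adaptation identified by Tsybakov (2000).

The weights $\omega_j=j^{2\nu}/\lambda_j$ are nondecreasing, so that
$$\omega_{j+1}\|r_j\|_\Gamma^2\le\|r_j\|_{(\nu)}^2. \tag{3}$$
By Minkowski's inequality, for every $q\ge1$,
$$\mathbf E[|\langle f,X\rangle|^{2q}]^{1/2q}\le C_q\sum_j\sqrt{\lambda_j}\,|\langle f,\varphi_j\rangle|\le C_q'\|f\|. \tag{4}$$

### 2.3 The critical constant

For $w\ge0$, let
$$g(w)=\frac w{1+w},\qquad h(w)=\frac{w-\ln(1+w)}2 .$$
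If a Gaussian mean with prior $\mathcal N(0,w)$ is observed with unit noise, $g(w)$ is the Bayes risk. The Kullback divergence of the resulting marginal law from $\mathcal N(0,1)$ is $h(w)$.

For $b>0$, let $u\in(0,(\sqrt5-1)/2)$ solve
$$b=-u^2-\tfrac12\ln(1-2u^2-u^3). \tag{5}$$
The right-hand side increases from $0$ to $\infty$, so $u$ is well defined. Put $x=u+u^2\in(0,1)$ and
$$K^*(b)=\max\Big\{1,\ \frac1x\ln\frac1{1-x}-1\Big\},\qquad K^*(0)=1. \tag{6}$$
This function is continuous and nondecreasing. It equals one exactly on $[0,b^*]$, where $b^*\approx0.313$ corresponds to the root $x\approx0.797$ of $1-x=e^{-2x}$. Moreover $K^*(1)\approx2.33$, and $K^*(b)=2b+O(1)$ as $b\to\infty$.

For $b\ge b^*$ and all $w\ge0$,
$$g(w)\le K^*(b)+\frac2x\big(h(w)-b\big),\qquad w\le K^*(b)+\frac2xh(w). \tag{7}$$
Equality holds at $w=u$ in the first inequality and at $w=v:=x/(1-x)$ in the second. Indeed, in each case the left side minus the right side is concave, with zero derivative at the stated point. It also vanishes there, by (5), (6) and the identity $1-2u^2-u^3=(1+u)(1-x)$.

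## 3 Estimation procedure

### 3.1 Estimators in an empirical basis

Let $\|f\|_n^2=n^{-1}\sum_i\langle f,X_i\rangle^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Put $\alpha_n=(\ln n)^{-1/2}$ and $s_n=2n^{-2}(1-\alpha_n)$. As in Brunel and Roche (2015), $\bar G$ is the event that $\|f\|_n^2\ge s_n\|f\|^2$ for all $f\in F_d$.

On $\bar G$, let $\psi_1,\dots,\psi_d$ be the Gram–Schmidt orthonormalization of $\varphi_1,\dots,\varphi_d$ for $\langle\cdot,\cdot\rangle_n$. Let $\Pi_j$ be the corresponding projection onto $F_j$. Then
$$y_j:=\frac1{\sigma\sqrt n}\sum_{i=1}^nY_i\langle\psi_j,X_i\rangle=\vartheta_j+z_j,\qquad \vartheta_j=\frac{\sqrt n}\sigma\langle\beta,\psi_j\rangle_n .$$
Given the curves, $z$ is standard Gaussian in $\mathbf R^d$. We write $|\cdot|$ for the Euclidean norm and $|y|_{i,j}^2=\sum_{i<l\le j}y_l^2$.

A rule $\hat\vartheta(y)$ with $|\hat\vartheta|\le|y|$ defines the estimator
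$$\hat\beta=\mathbf 1_{\bar G}\,\frac\sigma{\sqrt n}\sum_{j\le d}\hat\vartheta_j\psi_j. \tag{8}$$
The penalized estimator $\tilde\beta$ of Brunel and Roche, with penalty $\kappa\sigma^2D_m/n$, has this form. It keeps the first $D_{\hat m}$ coordinates of $y$, where $\hat m$ maximizes $|y|_{0,D_m}^2-\kappa D_m$ over $1\le m\le N_n$.

**Lemma 1.** *There is an event $\Omega_n\subset\bar G$, depending only on the curves, with $\mathbf P(\Omega_n^c)\le e^{-c\ln^2n}$, on which*
$$(1-\alpha_n)\|f\|_\Gamma^2\le\|f\|_n^2\le(1+\alpha_n)\|f\|_\Gamma^2\quad\text{for all }f\in F_d .$$
*The following statements hold for estimators of the form (8).*

*(a) Events of probability $O(n^{-q})$ for every $q$ contribute to the risks no more than the remainder terms of $(\mathrm P_K)$ and $(\mathrm E_\nu)$.*

*(b) Let $K_0\ge1$, and suppose that for all $\vartheta\in\mathbf R^d$ and $1\le D\le d$,*
$$\mathbf E_\vartheta|\hat\vartheta-\vartheta|^2\le K_0\big(D+|\vartheta|_{D,d}^2\big)+C. \tag{9}$$
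*Then $(\mathrm P_K)$ holds for every $K>K_0$.*

*(c) On $\Omega_n$, for $j\le d$ and $f\in F_j$,*
$$\|f\|_{(\nu)}^2\le2\omega_j\|f\|_n^2,\qquad \frac{\sigma^2}n|\vartheta|_{j,d}^2\le4\|r_j\|_\Gamma^2+2\|r_d\|_n^2,$$
$$\|\Pi_j\beta-\beta\|_{(\nu)}^2\le9\|r_j\|_{(\nu)}^2+4\omega_d\|r_d\|_n^2 .$$

### 3.2 An estimator for both risks

Fix $B\ge b^*$, $\eta>0$ and an integer $J\ge2$. For $0\le i<j\le d$, put
$$\hat v_{i,j}=\Big(\frac{|y|_{i,j}^2}{j-i}-1\Big)_+,\qquad T_{i,j}=(j-i)\,h(\hat v_{i,j}),$$
and set $\hat v_{i,i}=T_{i,i}=0$. The evidence for a signal beyond coordinate $i$ is measured by
$$E_i=\max_{i\le i'\le j\le d}\big(T_{i,i'}+T_{i',j}-\eta j\big)_+ .$$
Each coordinate retained beyond $i$ must be supported by $B$ units of evidence. This leads to the cut-off
$$\hat D=\min_{1\le i\le d}\big(i+\lfloor E_i/B\rfloor\big).$$
Since $E_d=0$, we have $\hat D\le d$. If $\hat\imath$ is the first minimizer, then
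$$T_{\hat\imath,\hat D}+T_{\hat D,j}\le B(\hat D-\hat\imath+1)+\eta j\qquad(\hat D\le j\le d). \tag{10}$$

Split $\{1,\dots,\hat D\}$ into at most $J$ consecutive intervals of length at most $\lceil\hat D/J\rceil$. On each such interval $(i,j]$, set $\hat\vartheta_l=g(\hat v_{i,j})y_l$. For $l>\hat D$, set $\hat\vartheta_l=0$. We denote the resulting estimator (8) by $\check\beta$. It does not depend on $\nu$.

The next two lemmas concern this rule in the model $y\sim\mathcal N(\vartheta,I_d)$. Their constants do not depend on $d$, $D$ or $\vartheta$.

**Lemma 2.** *Inequality (9) holds with*
$$K_0=\frac J{J-1}\big(K^*(B)+3\eta\big)+\frac9J .$$

**Lemma 3.** *Let $(\omega_j)$ be positive and nondecreasing. Suppose that, for some $B_0<B$ and $\eta_0<\eta$,*
$$\omega_{i+p}\le C\omega_i\,e^{B_0p+\eta_0i}\quad\text{for all }i,p\ge1. \tag{11}$$
*Then, for $1\le D\le d$ and $\bar D=\hat D\vee D$,*
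$$\mathbf E_\vartheta\big[\omega_{\bar D}|\hat\vartheta-\vartheta|_{0,\bar D}^2\big]\le C\Big(D\omega_D+\max_{D<j\le d}\omega_j|\vartheta|_{j-1,d}^2\Big),$$
*where an empty maximum is zero.*

## 4 Main results—Risk bounds

In the lower bounds of Theorems 1–3, the estimator is arbitrary and may use the law of $X$.

### 4.1 Oracle inequalities

**Theorem 1.** *Assume $(\mathcal H)$.*

*(i) If $\lambda_j\ge e^{-bj}$ for some $b>0$ and all $j$, then $\check\beta$, with suitable $B,\eta,J$, satisfies $(\mathrm P_K)$ for some $K$ and $(\mathrm E_\nu)$ for every $\nu\ge0$.*

*(ii) Otherwise, every estimator satisfying $(\mathrm P_K)$ for some $K$ obeys*
$$\limsup_{n\to\infty}\frac{\ln\mathbf E_\beta\|\hat\beta-\beta\|^2}{\ln n}\ge1\quad\text{for every }\beta\in\mathbf L^2([0,1]).$$

*Remark 1.* Case (ii) includes the Gaussian process with the standard periodic covariance $\exp(\cos2\pi(s-t))$, for which $\lambda_{2m}\sim2^{-m}/m!$.

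The second assertion rests on a two-point bound.

**Lemma 4.** *Let $A>0$ and $\beta'=\beta+\sigma\sqrt{A/(n\lambda_j)}\,\varphi_j$. If $\mathbf E_{\beta'}\|\hat\beta-\beta'\|_\Gamma^2\le A\sigma^2/(8n)$, then*
$$\mathbf E_\beta\|\hat\beta-\beta\|^2\ge\frac{\sigma^2Ae^{-A}}{16\,n\lambda_j}.$$

*Proof.* Let $\mathcal A=\{\langle\hat\beta-\beta',\varphi_j\rangle^2\le A\sigma^2/(4n\lambda_j)\}$. Markov's inequality gives $\mathbf P_{\beta'}(\mathcal A)\ge1/2$. The Kullback divergence between the two sample laws is $A/2$. By data processing,
$$A/2\ge\tfrac12\ln\big(1/\mathbf P_\beta(\mathcal A)\big)-\ln2 .$$
Hence $\mathbf P_\beta(\mathcal A)\ge e^{-A}/4$. On $\mathcal A$ we have $\|\hat\beta-\beta\|^2\ge A\sigma^2/(4n\lambda_j)$. □

*Proof of Theorem 1.* (i) Lemmas 1(b) and 2 give $(\mathrm P_K)$ for any choice of the parameters. We show that (11), for $\omega_j=j^{2\nu}/\lambda_j$, implies $(\mathrm E_\nu)$.

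Take $D=D_m$ and $\bar D=\hat D\vee D$. Since $\check\beta-\Pi_{\bar D}\beta\in F_{\bar D}$, Lemma 1(c) gives, on $\Omega_n$,
$$\|\check\beta-\beta\|_{(\nu)}^2\le\frac{4\sigma^2}n\,\omega_{\bar D}|\hat\vartheta-\vartheta|_{0,\bar D}^2+18\|r_D\|_{(\nu)}^2+8\omega_d\|r_d\|_n^2 .$$
Lemma 1(c) and (3) also give
$$\frac{\sigma^2}n\max_{D<j\le d}\omega_j|\vartheta|_{j-1,d}^2\le4\|r_D\|_{(\nu)}^2+2\omega_d\|r_d\|_n^2 .$$
Apply Lemma 3 conditionally on the curves, and use $\omega_d\mathbf E\|r_d\|_n^2\le\|r_D\|_{(\nu)}^2$. Together with Lemma 1(a), this proves $(\mathrm E_\nu)$.

Under the hypothesis of (i), $\omega_{i+p}/\omega_i\le C_\nu e^{(b+1)(i+p)}$. Thus $B=\eta=b+2$ works for all $\nu$.

(ii) There is a sequence of odd integers $j$ along which $j^{-1}\ln(1/\lambda_j)\to\infty$. Take $n=\lceil(2/\lambda_j)^{1/2}\rceil$. Then $\lambda_j\sim2/n^2$, $j=o(\ln n)$ and $j\le d$.

Define $\beta'$ as in Lemma 4, with $A=16Kj$. Its squared bias in $F_j$ is at most $\lambda_j\|\beta\|^2$, and $\mathbf E\langle\beta',X\rangle^4$ stays bounded by (4). Therefore $(\mathrm P_K)$ bounds the prediction risk at $\beta'$ by
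$$K\sigma^2j/n+O(1/n)\le A\sigma^2/(8n).$$
Since $A=o(\ln n)$, Lemma 4 gives $\mathbf E_\beta\|\hat\beta-\beta\|^2\ge n^{1-o(1)}$. □

For geometric eigenvalues the two inequalities are compatible, and the price in the leading constant can be determined exactly.

**Theorem 2.** *Assume $(\mathcal H)$ and $j^{-1}\ln(1/\lambda_j)\to b\in[0,\infty)$.*

*(i) For every $K>K^*(b)$ there are $B,\eta,J$, depending only on $b$ and $K$, such that $\check\beta$ satisfies $(\mathrm P_K)$ and $(\mathrm E_\nu)$ for every $\nu\ge0$.*

*(ii) Let $1\le K<K^*(b)$. There is $c=c(b,K)>0$ with the following property. If an estimator satisfies $(\mathrm P_K)$, or merely*
$$\sup_{\beta\in W(k,L)}\mathbf E\|\hat\beta-\beta\|_\Gamma^2\le(K+o(1))\frac{\sigma^2\ln n}{bn}, \tag{12}$$
*then for each $\beta$ with $\|\beta\|_{(k)}<L$ and all large $n$,*
$$\mathbf E_\beta\|\hat\beta-\beta\|^2\ge n^{-1+c}.$$
*In particular, $(\mathrm E_0)$ fails at $\beta=0$ by a power of $n$.*

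*Proof.* (i) For every $\delta>0$ we have $\ln(\omega_{i+p}/\omega_i)\le bp+\delta(i+p)+C_{\delta,\nu}$. So (11) holds for all $\nu$ whenever $B>b$ and $\eta>0$, and the preceding proof gives $(\mathrm E_\nu)$. Take $B$ slightly above $b\vee b^*$, $\eta$ small and $J$ large. The constant of Lemma 2 is then smaller than $K$, and Lemma 1(b) applies.

(ii) Here $b>b^*$. Inequality $(\mathrm P_K)$ implies (12), by taking the first model with $\lambda_{D_m}\le1/n$. After translating the slope and reducing $L$, it is enough to prove the conclusion at $\beta=0$.

*Choice of the constants.* Let $u,v,x$ be as in Section 2.3. The first equality case of (7) gives
$$b-h(u)=\frac x2\big(K^*(b)-g(u)\big)>0 .$$
Hence $t\mapsto t(h(u)-b)+(1-t)h(v)$ is decreasing and vanishes at some $t_0\in(0,1)$. The two equality cases give $t_0g(u)+(1-t_0)v=K^*(b)$. We can therefore fix $t\in(t_0,1)$ such that
$$V:=tg(u)+(1-t)v>K,\qquad H:=th(u)+(1-t)h(v)<tb .$$
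Put $c=(tb-H)/(4b)$. Suppose that $\mathbf E_0\|\hat\beta\|^2<n^{-1+c}$ along a subsequence, and work along it. Fix $\tau\in(0,1/2)$, and let $p=\lfloor(1-\tau)\ln n/b\rfloor\le d$ and $q=\lfloor tp\rfloor$.

*Reduction to a sequence model.* Represent a slope $f\in F_p$ by
$$\theta_j=\sigma^{-1}\sqrt{(1+\alpha_n)n\lambda_j}\,\langle f,\varphi_j\rangle,\qquad j\le p,$$
and define $\hat\theta$ from $\hat\beta$ in the same way. Condition on $\Omega_n$, which multiplies risks by at most $1+o(1)$.

Given the curves, $(Y_i/\sigma)_{i\le n}$ has law $\mathcal N(M\theta,I_n)$, where the matrix $M$ depends only on the curves and has operator norm at most one. If $y'\sim\mathcal N(\theta,I_p)$ and $z'\sim\mathcal N(0,I_n)$ are independent, then $My'+(I_n-MM^\top)^{1/2}z'$ has this same law. We may thus regard $\hat\theta$ as a randomized estimator based on $y'$.

*The last coordinates are not estimated.* Let $\mathcal A=\{|\hat\theta|_{q,p}\ge1\}$. On $\mathcal A$,
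$$\|\hat\beta\|^2\ge\frac{\sigma^2}{2n\lambda_q}=n^{-1}e^{(tb+o(1))p}.$$
Hence $\mathbf P_0(\mathcal A)\le n^ce^{-(tb+o(1))p}$.

Give the $\theta_j$ independent centred Gaussian priors, of variance $u$ for $j\le q$ and $v$ for $q<j\le p$. Let $\mathbf Q$ be the resulting joint law. By the law of large numbers, the log-likelihood ratio of its $y'$-marginal with respect to $\mathcal N(0,I_p)$ equals $(H+o(1))p$ in $\mathbf Q$-probability. It follows that
$$\mathbf Q(\mathcal A)\le o(1)+n^ce^{-(tb-H+o(1))p}\longrightarrow0 .$$

*The prediction loss.* Since $|\theta|_{q,p}^2/p\to(1-t)v$ and $\mathbf Q(\mathcal A)\to0$, we get $|\hat\theta-\theta|_{q,p}^2/p\to(1-t)v$ in $\mathbf Q$-probability.

Given $y'$ and the randomization, the first $q$ coordinates of $\theta$ are Gaussian with covariance $g(u)I_q$. Their squared distance to any fixed point is stochastically at least $g(u)\chi_q^2$. Consequently
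$$\mathbf Q\big(|\hat\theta-\theta|^2\ge(V-\tau)p\big)\to1 .$$
Moreover $\|f\|_{(k)}^2\le\sigma^2p^{2k}|\theta|^2/(n\lambda_p)$ and $n\lambda_p=n^{\tau+o(1)}$. So $f\in W(k,L)$ with probability tending to one.

Finally, $|\hat\theta-\theta|^2\le(1+\alpha_n)n\|\hat\beta-f\|_\Gamma^2/\sigma^2$. Thus (12) implies $(1-\tau)(V-\tau)\le K$, which is false for small $\tau$. □

*Remark 2.* The posterior argument with a single variance $u\to\infty$, and with $p=D_m\to\infty$ slowly, shows that no estimator satisfies $(\mathrm P_K)$ with $K<1$. Therefore $K^*(b)$ is the infimum of the constants $K$ compatible with $(\mathrm E_0)$, for every finite $b$. We do not decide whether the infimum is attained.

### 4.2 Convergence rates over Sobolev spaces

We now consider the two types of spectra used by Brunel and Roche, with an additional parameter $b>0$.

- **Polynomial case:** $\lambda_j\asymp j^{-2a}$, with $a>1/2$.
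- **Exponential case:** $\lambda_j\asymp\exp(-bj^{2a})$ for odd $j$, with $a>0$.

The restriction to odd indices matters only for $a>1/2$, where it is needed because $\lambda_{2m}=\lambda_{2m+1}$. In the exponential case, $(\mathrm P_K)$ gives the optimal prediction rate $n^{-1}(\ln n)^{1/2a}$ over $W(k,L)$.

Theorem 1(ii) uses the validity of $(\mathrm P_K)$ at slopes of large $\mathbf L^2$ norm. It does not apply to inequalities with a remainder $\|\beta\|^2/n$, such as that of Brunel, Mas and Roche (2016). The next obstruction, like Theorem 2(ii), uses only one Sobolev ball.

**Theorem 3.** *Assume $(\mathcal H)$ and the exponential case with $a>1/2$. If*
$$\sup_{\beta\in W(k,L)}\mathbf E\|\hat\beta-\beta\|_\Gamma^2\le C_0\,n^{-1}(\ln n)^{1/2a},$$
*then $\mathbf E_\beta\|\hat\beta-\beta\|^2\ge n^{-o(1)}$ for every $\beta$ with $\|\beta\|_{(k)}<L$.*

*Proof.* Fix $\tau\in(0,1)$, and let $j$ be the largest odd integer with $n\lambda_j\ge n^\tau$. Then $n\lambda_j=n^{\tau+o(1)}$. Take $A=8C_0\sigma^{-2}(\ln n)^{1/2a}=o(\ln n)$ in Lemma 4. Since $\|\beta'-\beta\|_{(k)}\to0$, the slope $\beta'$ eventually belongs to $W(k,L)$. The lemma gives the lower bound $n^{-\tau-o(1)}$, and $\tau$ is arbitrary. □

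We finally turn to the penalized estimator itself.

**Theorem 4.** *Assume $(\mathcal H)$, $\kappa>1$ and $0\le\nu<k$. Put $I=(\kappa-1-\ln\kappa)/2$ and $\mathcal R_n=\sup_{\beta\in W(k,L)}\mathbf E\|\tilde\beta-\beta\|_{(\nu)}^2$.*

*(i) In the polynomial case, $\mathcal R_n\le Cn^{-2(k-\nu)/(2k+2a+1)}$. In the exponential case with $a<1/2$, or with $a=1/2$ and $b<I$, $\mathcal R_n\le C(\ln n)^{-(k-\nu)/a}$.*

*(ii) In the exponential case with $a=1/2$ and $b>I$, $\mathcal R_n=n^{1-I/b+o(1)}$.*

*(iii) In the exponential case with $a>1/2$, $\inf_{\beta\in\mathbf L^2}\mathbf E\|\tilde\beta-\beta\|^2\ge n^{1-o(1)}$.*

*Remark 3.* The rates in (i) are the minimax rates of Cardot and Johannes (2010). The decay rates $j^{-2}$ and $e^{-\sqrt j}$ used in the simulations of Brunel and Roche both fall under (i). For $\lambda_j\asymp e^{-j}$, their calibrated value $\kappa=3.5$ gives a maximal estimation risk growing with exponent $1-I\approx0.376$.

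For Mallows' value $\kappa=2$, the transition occurs at $b\approx0.153$. In comparison, $\check\beta$ combines $(\mathrm E_\nu)$ with prediction constants arbitrarily close to one up to $b\approx0.313$. The boundary case $b=I$ is not settled here. Our lower bounds on estimation error concern mean risks and are produced by rare events.

*Proof. Upper bounds in (i) and (ii).* Put $\ell_j=j$ in the polynomial case and $\ell_j=j^{1-2a}$ in the exponential case. Comparison with an integral gives
$$V_j:=\frac1n\sum_{l\le j}\omega_l\asymp\frac{\ell_j\omega_j}n .$$
Let $D_-$ and $D_+$ be the largest odd integers $j$ satisfying, respectively, $j^{2k+1}\le n\lambda_j$ and $\ell_jj^{2k}\le n\lambda_j$. Then $D_-\le D_+\le d$, and $\rho_n:=D_-^{-2(k-\nu)}$ has the order stated in (i).

Write $\ell=\ell_{D_+}$. Ratios of consecutive eigenvalues are bounded, so $n\lambda_{D_+}D_+^{-2k}\asymp\ell$. Uniformly in $p\ge0$, we also have
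$$V_{D_++p}\le C\rho_ne^{Cp/\ell},\qquad V_{D_++p}\le C\rho_ne^{(\bar b+o(1))p}. \tag{13}$$
Here $\bar b=b$ in the exponential case with $a=1/2$. In the other cases $\ell\to\infty$ and $\bar b=0$.

For $\beta\in W(k,L)$, (4) and the Cauchy–Schwarz inequality give
$$\mathbf E[\|r_d\|_n^{2q}]^{1/q}\le C_q\lambda_{d+1}/d\le C_qn^{-1-c}.$$
The last step uses the maximality of $d$ in (2). By Markov's inequality and Lemma 1(a), we may restrict attention to $\Omega_n\cap\{n\|r_d\|_n^2\le1\}$. On this event, Lemma 1(c) gives $|\vartheta|_{D_+,d}^2\le C\ell$.

Let $\bar D=D_{\hat m}\vee D_-$ and $U_j=\sigma n^{-1/2}\sum_{l\le j}z_l\psi_l$. We decompose
$$\tilde\beta-\beta=(\tilde\beta-\Pi_{\bar D}\beta-U_{\bar D})+(\Pi_{\bar D}\beta-\beta)+U_{\bar D}.$$
The first term vanishes unless $D_{\hat m}<D_-$. In that case it lies in $F_{D_-}$, and its squared empirical norm is at most $\kappa\sigma^2D_-/n$ by the definition of $\hat m$. By Lemma 1(c) and (3), the first two terms contribute at most $C\rho_n$.

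For the third term, condition on the curves. Then $(U_j)$ is a Gaussian martingale. The Gram matrix of $F_j$ dominates $\frac12\operatorname{diag}(\lambda_1,\dots,\lambda_j)$, so $\mathbf E\|U_j\|_{(\nu)}^2\le2\sigma^2V_j$. Chernoff's bound with parameter $(1-1/\kappa)/2$ gives, for $p\ge1$,
$$\mathbf P(D_{\hat m}=D_++p)\le\mathbf P\big(|y|_{D_+,D_++p}^2\ge\kappa p\big)\le\exp\Big(\frac{\kappa-1}2|\vartheta|_{D_+,d}^2-Ip\Big).$$

Fix $\gamma\in(0,1)$. For a large constant $A$, this probability is at most $e^{-\gamma Ip}$ when $p>A\ell$. By Doob's inequality and (13), the event $\{\bar D\le D_++A\ell\}$ contributes at most $C\rho_n$. By Hölder's inequality and the equivalence of Gaussian moments, its complement contributes at most
$$C\sum_{p\le d-D_+}V_{D_++p}\,e^{-\gamma^2Ip}\le C\rho_n\sum_{p\le d-D_+}e^{(\bar b-\gamma^2I+o(1))p}.$$
If $\bar b<I$, the last sum is bounded for $\gamma$ close to one, which proves (i). In case (ii), $d-D_+\sim\ln n/b$, and letting $\gamma\uparrow1$ gives the upper bound.

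*Lower bound in (ii).* Fix $\tau\in(0,1)$ and take $D=D_{m_1}\sim(1-\tau)\ln n/b$. The slope $\beta=\sigma D(n\lambda_D)^{-1/2}\varphi_D$ eventually belongs to $W(k,L)$. Condition on curves in $\Omega_n$. Then $\vartheta_D^2\ge D^2/2$ and $\vartheta_j=0$ for $j>D$. In particular, $y_D^2>\kappa D$ with probability tending to one.

The variables $y_{2m}^2+y_{2m+1}^2-2\kappa$, for $m_1<m\le N_n$, are i.i.d. and independent of $y_D$. A finite sequence with positive sum has a cyclic shift whose terminal sums are all positive (the classical cycle lemma). By exchangeability and Cramér's theorem, all terminal sums are therefore positive with probability at least
$$d^{-1}\,\mathbf P\big(\chi_{d-D}^2>\kappa(d-D)\big)=n^{-(1+\tau)I/b+o(1)}.$$

When both events occur, $\hat m=N_n$ and $|y|_{d-2,d}^2>2\kappa$. Let $f$ be the $\mathbf L^2$ projection of $\tilde\beta$ onto $F_{d-2}$. Since $\lambda_{d-1}=\lambda_d$ and $\beta\in F_{d-2}$,
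$$2\kappa\sigma^2/n\le\|\tilde\beta-f\|_n^2\le2\lambda_d\|\tilde\beta-f\|^2\le2\lambda_d\|\tilde\beta-\beta\|^2 .$$
As $\lambda_d=n^{-2+o(1)}$, we obtain $\mathcal R_n\ge n^{1-(1+\tau)I/b+o(1)}$. Let $\tau\downarrow0$.

*Proof of (iii).* Now $d=o(\ln n)$ and $\lambda_d=n^{-2+o(1)}$. Condition on curves in $\Omega_n$. If $y_j^2>\kappa$ for all $j\le d$, then $\hat m=N_n$ and
$$\langle\tilde\beta,\varphi_d\rangle=\frac\sigma{\sqrt n}\,y_d\langle\psi_d,\varphi_d\rangle,\qquad \langle\psi_d,\varphi_d\rangle^{-2}=\|\varphi_d-\Pi_{d-1}\varphi_d\|_n^2\le2\lambda_d .$$
The loss is then at least $\sigma^2/(2n\lambda_d)$, unless $y_d$ falls in a certain interval of length two.

Each $y_j$ thus has to avoid a set of measure at most $2\sqrt\kappa+2$. Whatever its mean, it does so with probability at least $\mathbf P(|z_1|>\sqrt\kappa+1)$. By independence, the risk is at least $e^{-Cd}/(n\lambda_d)=n^{1-o(1)}$, uniformly in $\beta$. □

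## A Technical lemmas and proofs

*Proof of Lemma 1.* Let $\xi_{ij}$ be the normalized scores of $X_i$, and let $\Psi=(n^{-1}\sum_i\xi_{ij}\xi_{il})_{j,l\le d}$. Define
$$\Omega_n=\Big\{\|\Psi-I_d\|_{\rm op}\le\alpha_n,\ \max_{i\le n,\,j\le d}|\xi_{ij}|\le\ln n\Big\}.$$
We argue as in Lemma 4 of Brunel and Roche (2015). By Bernstein's inequality, each entry of $\Psi-I_d$ exceeds $\alpha_n/d$ in absolute value with probability at most $2e^{-cn\alpha_n^2/d^2}\le2e^{-c'\ln^2n}$. Also $\mathbf P(|\xi_{ij}|>\ln n)\le Ce^{-c\ln^2n}$. A union bound gives the estimate of $\mathbf P(\Omega_n^c)$. The norm equivalence is immediate, and with (2) it gives $\Omega_n\subset\bar G$.

(a) We have $\|\hat\beta\|^2\le s_n^{-1}n^{-1}\sum_iY_i^2$. Furthermore $\|\hat\beta\|_\Gamma^2\le\lambda_1\|\hat\beta\|^2$ and $\|\hat\beta\|_{(\nu)}^2\le d^{2\nu}\|\hat\beta\|^2$. The claim follows from the Cauchy–Schwarz inequality and
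$$\|\beta\|_\Gamma^2\le\mathbf E[\langle\beta,X\rangle^4]^{1/2}\le C\|\beta\|^2 .$$

(b) Let $\zeta=\|\Pi_dr_d\|_n$ and $\bar\xi_{ij}=\xi_{ij}\mathbf 1\{|\xi_{ij}|\le\ln n\}$. On $\Omega_n$,
$$\zeta^2\le2\sum_{j\le d}\Big(\frac1n\sum_i\bar\xi_{ij}\langle r_d,X_i\rangle\Big)^2 .$$
Each average has variance at most $n^{-1}\ln^2n\,\|r_d\|_\Gamma^2$. Since $\mathbf E[\xi_j\langle r_d,X\rangle]=0$, its squared mean is at most
$$\mathbf E[\xi_j^2\mathbf 1\{|\xi_j|>\ln n\}]\,\|r_d\|_\Gamma^2\le\|r_d\|_\Gamma^2/n .$$
By (2), $\mathbf E[\zeta^2\mathbf 1_{\Omega_n}]=o(1)\|r_d\|_\Gamma^2$, uniformly in $\beta$.

Since $\Pi_d\beta=\beta-r_d+\Pi_dr_d$, we have on $\Omega_n$
$$\frac\sigma{\sqrt n}|\vartheta|_{D,d}\le\sqrt{1+\alpha_n}\,\|r_D-r_d\|_\Gamma+\zeta,$$
$$\|\hat\beta-\beta\|_\Gamma^2\le\frac1{1-\alpha_n}\Big(\frac\sigma{\sqrt n}|\hat\vartheta-\vartheta|+\zeta\Big)^2+\|r_d\|_\Gamma^2 .$$
Apply $(s+t)^2\le(1+\delta)s^2+(1+1/\delta)t^2$, with $\delta$ small, to both bounds, and use (9) conditionally on the curves. The identity $\|r_D\|_\Gamma^2=\|r_D-r_d\|_\Gamma^2+\|r_d\|_\Gamma^2$ and part (a) then give $(\mathrm P_K)$.

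(c) For $f\in F_j$ we have $\|f\|_{(\nu)}^2\le\omega_j\|f\|_\Gamma^2\le2\omega_j\|f\|_n^2$. As $r_j-r_d\in F_d$,
$$\frac{\sigma^2}n|\vartheta|_{j,d}^2\le\|r_j\|_n^2\le4\|r_j\|_\Gamma^2+2\|r_d\|_n^2 .$$
Finally,
$$\|\Pi_j\beta-\beta\|_{(\nu)}^2=\|\Pi_jr_j\|_{(\nu)}^2+\|r_j\|_{(\nu)}^2\le2\omega_j\|r_j\|_n^2+\|r_j\|_{(\nu)}^2,$$
and (3) completes the proof. □

*Proof of Lemma 2.* Let $e_{i,j}$ be the unit vector in the direction of the restriction of $\vartheta$ to $(i,j]$, or zero if this restriction vanishes. For $0<\delta\le\eta\wedge1$, put
$$Z_{i,j}=\big||z|_{i,j}^2-(j-i)\big|+\langle z,e_{i,j}\rangle^2,\qquad Z=\max_{0\le i<j\le d}(Z_{i,j}-\delta j)_+ .$$
Since $\mathbf EZ_{i,j}^8\le Cj^4$, we have $\mathbf E(Z_{i,j}-\delta j)_+\le C\delta^{-7}j^{-3}$. Summing over $i<j$ gives $\mathbf EZ\le C_\delta$. The rest of the proof is deterministic.

Fix $D$, and put $R=D+|\vartheta|_{D,d}^2$ and $\Delta=\delta(\hat D\vee D)+Z$.

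*Size of the cut-off.* As $h(w)\le w/2$, we have $T_{i,j}\le|\vartheta|_{i,j}^2+Z_{i,j}/2$. Hence $E_D\le|\vartheta|_{D,d}^2+Z$. Since $B>1/4$,
$$\hat D\le4(R+Z),\qquad\Delta\le4\delta R+5Z. \tag{14}$$

*Loss on one interval.* Define
$$G(p,V)=\min_{0\le w\le1}\{w^2p+(1-w)^2V\},$$
which equals $p\,g(V/p)$ for $p>0$. This function is concave, superadditive, nondecreasing in each variable and 1-Lipschitz in $V$. It satisfies $G(p,V)\le p\wedge V$.

Restrict all vectors to one shrinkage interval, of length $p$. The definition of the rule gives $|\hat\vartheta-y|^2\le p$. We claim that
$$|\hat\vartheta-\vartheta|^2\le G(p,|\vartheta|^2)+C\big(\Delta+\sqrt{p\Delta}\big). \tag{15}$$
Let $\gamma=\sqrt{\Delta/p}$. If $\gamma>1/8$, the loss is at most $2p+2|z|^2\le C\Delta$.

Otherwise put $w=|\vartheta|^2/p$ and $Q=|y|^2/p$, so that $|Q-1-w|\le2\gamma(1+w)$. If $Q\le1$, then $w\le3\gamma$ and the loss is $pw$. If $Q>1$, then $\hat\vartheta-\vartheta=z-y/Q$ and $\langle z,y\rangle/p=1+O(\gamma(1+w))$. Therefore
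$$\frac{|\hat\vartheta-\vartheta|^2}p=\frac{|z|^2}p-\frac{2\langle z,y\rangle}{pQ}+\frac1Q=g(w)+O(\gamma),$$
with an absolute constant. This proves (15).

*Total loss.* Let $i\le\hat D$. The shrinkage intervals meeting $\{1,\dots,i\}$ have total length at most $i+\hat D/J$. Sum (15), use superadditivity on the other intervals, and use $CJ\sqrt{\hat D\Delta}\le\hat D/J+C_J\Delta$. This gives
$$|\hat\vartheta-\vartheta|^2\le i+G\big(\hat D-i,|\vartheta|_{i,\hat D}^2\big)+|\vartheta|_{\hat D,d}^2+\frac{2\hat D}J+C_J\Delta. \tag{16}$$

If $D\le\hat D$, take $i=D$. The first three terms of (16) then sum to at most $R$.

If $D>\hat D$, take $i=\hat\imath$, and put $p=\hat D-\hat\imath$ and $q=D-\hat D$. On any interval $(i',j]\subset(0,D]$, expanding $|y|_{i',j}^2$ gives
$$(1-1/J)\,|\vartheta|_{i',j}^2\le(j-i')\hat v_{i',j}+J\Delta .$$
Apply (7) with $b=B$, for which $2/x<3$, and then (10). We obtain
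$$\begin{aligned}
\Big(1-\frac1J\Big)\Big[G\big(p,|\vartheta|_{\hat\imath,\hat D}^2\big)+|\vartheta|_{\hat D,D}^2\Big]
&\le p\,g(\hat v_{\hat\imath,\hat D})+q\,\hat v_{\hat D,D}+2J\Delta\\
&\le K^*(B)(p+q)+\frac2x\big(T_{\hat\imath,\hat D}+T_{\hat D,D}-Bp\big)+2J\Delta\\
&\le K^*(B)(p+q)+3(B+\eta D)+2J\Delta .
\end{aligned}$$

Recall that $\hat\imath+p+q=D$ and $K^*(B)\ge1$. In both cases, (14) and (16) yield
$$|\hat\vartheta-\vartheta|^2\le\Big(\frac J{J-1}\big(K^*(B)+3\eta\big)+\frac8J+C_J'\delta\Big)R+C(1+Z).$$
Choose $\delta$ with $C_J'\delta\le1/J$ and take expectations. □

*Proof of Lemma 3.* By (10), $T_{\hat D,\bar D}\le(B+\eta)\bar D$. Since $1+w\le4h(w)+2$, it follows that $|y|_{\hat D,\bar D}^2\le C\bar D$. Also $|\hat\vartheta-y|_{0,\hat D}^2\le\hat D$. Hence
$$|\hat\vartheta-\vartheta|_{0,\bar D}^2\le C\big(\bar D+|z|_{0,\bar D}^2\big). \tag{17}$$

Choose $\gamma\in(0,1)$ with $\gamma^3B>B_0$ and $\gamma^3\eta>\eta_0$, and put $\tau=(1-\gamma)(\gamma^3\eta-\eta_0)$. Let $i$ be the smallest integer in $[D,d]$ such that $|\vartheta|_{i,d}^2\le\tau i$. If $i>D$, then $|\vartheta|_{i-1,d}^2>\tau i/2$. Thus
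$$i\omega_i\le D\omega_D+\frac2\tau\max_{D<j\le d}\omega_j|\vartheta|_{j-1,d}^2,$$
and it suffices to bound the expectation by $Ci\omega_i$. By (17), the event $\{\hat D\le i\}$ contributes at most this amount.

If $\hat D=i+p$ with $p\ge1$, then $E_i\ge Bp$. Under $\vartheta=0$, Chernoff's bound gives $\mathbf P_0(T_{i',j}\ge s)\le e^{-s}$, so $\mathbf E_0e^{\gamma T_{i',j}}\le(1-\gamma)^{-1}$. Statistics on disjoint intervals are independent. A union bound therefore gives
$$\mathbf P_0(E_i\ge Bp)\le C\sum_{j\ge i}(j-i+1)e^{-\gamma(Bp+\eta j)}\le Ce^{-\gamma(Bp+\eta i)}.$$

The statistic $E_i$ depends only on the coordinates beyond $i$. Hölder's inequality, applied to their likelihood ratio, yields
$$\mathbf P_\vartheta(E_i\ge Bp)\le\mathbf P_0(E_i\ge Bp)^\gamma\exp\Big(\frac{\gamma|\vartheta|_{i,d}^2}{2(1-\gamma)}\Big)\le C\exp\Big(-\gamma^2(Bp+\eta i)+\frac{\tau i}{1-\gamma}\Big).$$
By (17), (11) and a second application of Hölder's inequality, the event $\{\hat D>i\}$ contributes at most
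$$C\sum_{p\ge1}(i+p)\,\omega_{i+p}\,\mathbf P_\vartheta(E_i\ge Bp)^\gamma\le Ci\omega_i\sum_{p\ge1}(1+p)e^{-(\gamma^3B-B_0)p}\le Ci\omega_i .$$
The choice of $\tau$ makes the coefficient of $i$ in the exponent nonpositive. □

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, **24**, 2524–2535.

Brunel, E., Mas, A. and Roche, A. (2016). Non-asymptotic adaptive prediction in functional linear models. *Journal of Multivariate Analysis*, **143**, 208–232.

Brunel, E. and Roche, A. (2015). Penalized contrast estimation in functional linear models with circular data. *Statistics*, **49**, 1298–1321.

Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. *Bernoulli*, **13**, 1–19.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis*, **101**, 395–408.

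Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probability Theory and Related Fields*, **123**, 323–354.

Comte, F. and Johannes, J. (2010). Adaptive estimation in circular functional linear models. *Mathematical Methods of Statistics*, **19**, 42–63.

Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. *The Annals of Statistics*, **40**, 2765–2797.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, **35**, 454–466.

Li, H. and Werner, F. (2020). Empirical risk minimization as parameter choice rule for general linear regularization methods. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 405–427.

Tsybakov, A. B. (2000). On the best rate of adaptive estimation in some inverse problems. *Comptes Rendus de l'Académie des Sciences, Série I*, **330**, 835–840.

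Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, **92**, 937–950.

Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *The Annals of Statistics*, **38**, 3412–3444.
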